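\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\fz}{\mathrm{fz}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{A Comparison of Balanced Fuzzy Decompositions and Exact Partitions for Log-Sobolev Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the restriction chains of Chen's fuzzy decomposition method with those of exact partitions. Take a finite reversible chain whose total jump rates are at most one, and let $L=\log(1/\pi_{\min})$. If the chain has $k$ fuzzy classes whose masses and modified log-Sobolev constants are bounded below by constants, then it has an exact partition into at most $k$ classes whose modified log-Sobolev constants are at least of order $(\log L)/L$. This order is optimal, already for two classes of equal mass that share a single state. A different choice of restriction chains can improve on Chen's by the same factor $L/\log L$, and under these hypotheses no way of splitting the Dirichlet form improves by more. For the log-Sobolev inequality, with no bound on the jump rates, both gains are unbounded for two classes of equal mass; we do not determine their order.
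\end{abstract}

\tableofcontents

\section{Introduction}
A decomposition method divides a Markov chain into motion inside classes and motion between them. Chen \cite{chen} extended the decomposition lemma of Hermon and Salez \cite{hs} to fuzzy partitions, in which a state may belong in part to several classes. Two questions follow. How much faster can the chains inside fuzzy classes be than those inside the best exact classes? And how much more can be gained by defining these chains differently? For the modified log-Sobolev inequality we answer both up to constant factors, when the jump rates are bounded above and the masses and constants of the fuzzy classes are bounded below. For the log-Sobolev inequality we show that neither gain is bounded.

\subsection{Reversible Chains and Their Functional Inequalities}
Throughout, $Q$ is a Markov generator on a finite set $\Omega$, reversible under a probability measure $\pi$ with $\pi_{\min}:=\min_x\pi(x)>0$. We call $Q$ \emph{normalized} if $\sum_{y\ne x}Q(x,y)\le1$ for all $x$. Its Dirichlet form is
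\[\cE(f,g):=\frac12\sum_{x,y}\pi(x)Q(x,y)(f(x)-f(y))(g(x)-g(y)).\]
Write $\Ent_\pi f:=\E_\pi[f\log f]-\E_\pi[f]\log\E_\pi[f]$. The Poincar\'e constant $\lambda(Q)$, modified log-Sobolev constant $\alpha(Q)$ and log-Sobolev constant $\rho(Q)$ are the best constants in
\[\cE(f,f)\ge\lambda\Var_\pi f,\qquad \cE(f,\log f)\ge\alpha\Ent_\pi f,\qquad \cE(\sqrt f,\sqrt f)\ge\rho\Ent_\pi f\]
over positive $f$. They satisfy $2\lambda\ge\alpha\ge4\rho$ \cite{dsc,bt}, and they are infinite for a chain with one state. The letter $\gamma$ stands for any of the three.

\subsection{Fuzzy Decomposition and Restriction Chains}
We use the definitions of \cite{chen}. A fuzzy partition is a finite family of nonzero functions $a_i:\Omega\to[0,1]$ with $\sum_ia_i=1$. It is \emph{exact} if every $a_i$ is an indicator. Class $i$ is the set $\Lambda_i:=\{a_i>0\}$. It has mass $\hat\pi(i):=\E_\pi[a_i]$ and carries the probability measure $\pi_i:=a_i\pi/\hat\pi(i)$. The restriction chain on $\Lambda_i$ and the projection chain have off-diagonal rates
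\[Q_i(x,y):=a_i(y)Q(x,y),\qquad \hat Q(i,j):=\frac1{\hat\pi(i)}\sum_{x\ne y}a_i(x)a_j(y)\pi(x)Q(x,y).\]
Given a coupling $\kappa_{ij}$ of $\pi_i$ and $\pi_j$ whenever $\hat Q(i,j)>0$, Chen proves that
\begin{equation}\label{chen}
\gamma(Q)\ge\min\{\chi\gamma(\hat Q),\min_i\gamma(Q_i)\},\qquad
\chi:=\min\frac{a_i(x)a_j(y)\pi(x)Q(x,y)}{\hat\pi(i)\hat Q(i,j)\kappa_{ij}(x,y)},
\end{equation}
where the last minimum is over $x\ne y$ and $i\ne j$ with positive denominator.

Other restriction chains can be used. Let $Q_i'$ be any generators on $\Lambda_i$, reversible under $\pi_i$, that split the Dirichlet form in the sense that
\begin{equation}\label{split}
\sum_i\hat\pi(i)\pi_i(x)Q_i'(x,y)\le\pi(x)Q(x,y)\qquad(x\ne y).
\end{equation}
The form of $Q$ then dominates the $\hat\pi$-average of the forms of the $Q_i'$. By the proof in \cite{chen}, it also dominates $\chi$ times the form of $\hat Q$ at $\hat f(i):=\E_{\pi_i}[f]$, and
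\begin{equation}\label{chainrule}
\Ent_\pi f=\sum_i\hat\pi(i)\Ent_{\pi_i}f+\Ent_{\hat\pi}\hat f,
\end{equation}
with the same identity for the variance. Taking the mean of the two bounds gives
\begin{equation}\label{improved}
\gamma(Q)\ge\tfrac12\min\{\chi\gamma(\hat Q),\min_i\gamma(Q_i')\}.
\end{equation}
One such choice, whose rates are at least those of $Q_i$, is the \emph{averaged restriction chain}
\[Q_i^*(x,y):=\frac{a_i(x)+a_i(y)}{2a_i(x)}\,Q(x,y),\qquad x\ne y\text{ in }\Lambda_i.\]

\subsection{Main Results}
Let $\gamma_k^{\fz}(Q)$ be the supremum of $\min_i\gamma(Q_i)$ over all fuzzy partitions with at most $k$ classes. Let $\gamma_k^{\ex}(Q)\le\gamma_k^{\fz}(Q)$ be the same supremum over exact partitions. Neither supremum puts any condition on masses or couplings. The first theorem turns a fuzzy partition into an exact one.

\begin{theorem}\label{round}
For all $\tau,p\in(0,1]$ there is a constant $C=C(\tau,p)$ with the following property. Let $Q$ be normalized, and suppose that a fuzzy partition with $k$ classes, each of mass at least $p$, satisfies
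\begin{equation}\label{hyp}
\cE(f,\log f)\ge\tau\sum_i\hat\pi(i)\Ent_{\pi_i}f\qquad\text{for all }f>0.
\end{equation}
Then, with $L:=\max\{3,\log(1/\pi_{\min})\}$,
\[\alpha_k^{\ex}(Q)\ge\frac{\log L}{CL}.\]
\end{theorem}

Hypothesis \eqref{hyp} holds whenever $\min_i\alpha(Q_i')\ge\tau$ for some chains satisfying \eqref{split}, such as $Q_i$ or $Q_i^*$. The second theorem shows that the loss $L/\log L$ occurs in full between exact partitions and Chen's chains. It also occurs in full between Chen's chains and the averaged ones.

\begin{theorem}\label{mlsi}
There is an absolute constant $C$ such that each of the following holds, for arbitrarily large $n$, for some irreducible normalized chain on $n$ states with $\pi_{\min}\ge n^{-2}$ and some fuzzy partition into two classes of mass $1/2$.
\begin{enumerate}
\item[(a)] The classes share exactly one state and $\min_i\alpha(Q_i)\ge1/C$, while
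\[\alpha_k^{\ex}(Q)\le C\,\frac{\log\log n}{\log n}\qquad\text{for all }k\le\sqrt n/20.\]
\item[(b)] We have $\min_i\alpha(Q_i^*)\ge1/C$, while
\[\alpha_k^{\fz}(Q)\le C\,\frac{\log\log n}{\log n}\qquad\text{for all }k\le\sqrt n/20.\]
\end{enumerate}
\end{theorem}

The log-Sobolev constant needs a different construction, whose jump rates are not bounded.

\begin{theorem}\label{lsi}
Let $G_n:=\log\log n/\log\log\log n$. There is an absolute constant $C$ such that each of the following holds, for arbitrarily large $n$, for some irreducible chain on $n$ states and some fuzzy partition into two classes of mass $1/2$.
\begin{enumerate}
\item[(a)] The classes share exactly one state and $\min_i\rho(Q_i)\ge1/C$, while $\rho_k^{\ex}(Q)\le C/G_n$ for all $k\le\exp(\frac12\sqrt{\log n})$.
\item[(b)] We have $\min_i\rho(Q_i^*)\ge1/C$, while $\rho_k^{\fz}(Q)\le C/\sqrt{G_n}$ for the same $k$.
\end{enumerate}
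\end{theorem}

We do not know whether the rates in Theorem \ref{lsi} are optimal.

These theorems concern the restriction term of \eqref{chen}. The partition with one class is among those compared, so $\gamma(Q)$ itself is small in the examples: they have two time scales, and the question is whether a partition can isolate the fast one. In all four examples there are also couplings for which \eqref{chen} or \eqref{improved} gives $\gamma(Q)$ up to a constant factor; see Section \ref{finish}.

\section{Related Works and Examples}
The recursive method behind \eqref{chen} goes back to Lu and Yau \cite{ly}. Madras and Randall \cite{mr} treat overlapping covers, and Jerrum et al.\ \cite{jstv} treat exact partitions without couplings. Splitting a Dirichlet form among the components of a mixture, as in \eqref{split}, is the setting of Ge, Lee and Risteski \cite{glr}; see also \cite{qin}. We do not regard \eqref{improved} as new. Koehler, Lee and Vuong \cite{klv} use mixtures with rapidly mixing components for sampling even when the whole chain is slow.

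The closest results to Theorem \ref{round} are the partition theorems of Tanaka \cite{tanaka} and of Oveis Gharan and Trevisan \cite{ogt}. The latter divide a graph into at most $k$ parts whose inner conductance is at least of order $\lambda_{k+1}/k^2$, where $\lambda_{k+1}$ is the $(k+1)$-st eigenvalue of the normalized Laplacian. Hypothesis \eqref{hyp} implies $\lambda_{k+1}\ge\tau/2$. Their theorem therefore gives exact classes whose Poincar\'e constants are bounded below, and the general comparison of \cite{dsc} then gives $\alpha$ of order $1/L$. Theorem \ref{round} improves this by a factor $\log L$, and Theorem \ref{mlsi} shows that no further improvement is possible.

Our choice of the number of parts follows \cite{tanaka,ogt}, and the removal step in our proof adapts expander pruning \cite{sw}. The difference between $\alpha$ and $\rho$ comes from very small transition rates \cite{sty}, which Example \ref{grid} exploits. Its test function, which descends in two stages, is of the kind used in M\"unch's counterexample to the Peres--Tetali conjecture \cite{munch}. Joining two copies of a graph by shared states and a matching is taken from Chen's example \cite{chen}.

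We describe chains as \emph{networks}, with weights $w(x)>0$ and symmetric conductances $c(x,y)\ge0$, where $c(x,x)=0$. The rates are $Q(x,y)=c(x,y)/w(x)$, and $\pi$ is proportional to $w$. The examples are assembled from \emph{blocks}. A block is a network with a small parameter $\epsilon$ and two terminals $s,o$, such that $w(s)=1$, the total weight is at most $2$, and the total conductance at $s$ is at most $2\epsilon$. Each block satisfies a good inequality which is lost when its terminals are separated.

\begin{example}[The grid block]\label{grid}
Let $U,V$ be disjoint sets of large size $N$, and put $\ell:=\log N$ and $\epsilon:=\ell^{-4}$. The states, their weights and their \emph{parents} are as follows.
\[
\begin{array}{c|ccccc}
\text{state}&s&o&u\in U&v\in V&(u,v)\in U\times V\\\hline
\text{weight}&1&\epsilon&\epsilon^2/N&\epsilon^2/N&\epsilon^4/N^2\\
\text{parents}&\text{none}&s&s&o&u\text{ and }v
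\end{array}
\]
Each state $x$ is joined to each of its parents by conductance $w(x)$.

A distribution spread over one row $\{u\}\times V$ has relative entropy about $\ell$. A jump to $V$ removes nearly all of it, whereas a jump to $u$ removes only $O(\log\ell)$. So the rows need $V$, which is attached to $o$, and the columns need $U$, which is attached to $s$.
\end{example}

\begin{example}[The tree block]\label{tree}
Let $G$ be a large integer, and put
\[D:=\lceil3G\log G\rceil,\qquad M:=2^{2^D},\qquad\eta:=1/M,\qquad\epsilon:=\eta\log M.\]
Let $R_t:=(1+1/G)^t$ and $r_t:=R_{t+1}-R_t=R_t/G$. For $0\le t<D$ let $N_t:=M^{2^{D-1-t}}$ and $\ell_t:=\log N_t$, and let $N_D:=1$.

Take a tree with $N_t$ vertices at level $t$, in which each vertex at level $t+1$ has $N_t/N_{t+1}$ children. Its root is $o$ and its leaves form level $0$. A vertex at level $t<D$ has weight $\eta/(N_tr_t\ell_t)$ and is joined to its parent by conductance $\eta/(N_tr_t)$.

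For each of the $M$ children of $o$, add a \emph{hub} of weight $\eta/(M\log M)$. The child, its descendants and its hub form a \emph{branch}. Join every leaf to $s$ and to the hub of its branch, each by conductance $\eta/N_0$. Finally set $w(s)=1$, $w(o)=\eta$ and $c(s,o)=\epsilon$.

A class with a good log-Sobolev constant that contains a tree vertex will need its parent as well. A class containing a hub is therefore drawn up to $o$. But $o$ is too far from the hub to serve it, so the class also needs $s$.
\end{example}

\begin{example}[Gluing and loading]\label{glue}
From a block of total weight $W$ we build two networks.

The \emph{glued network} consists of two copies of the block, with the two states $o$ merged into one of weight $2w(o)$. The two copies of each $x\ne o$ are joined by an extra edge of conductance $\epsilon w(x)$. Class $i$ is copy $i$, with $a_1(o)=a_2(o)=1/2$.

The \emph{loaded network} consists of one copy, with the weight of $o$ increased by $W$. Each $x\ne o$ is joined to $o$ by an extra edge of conductance $\epsilon w(x)$. Class $2$ is the added weight: $a_2(o)=W/(W+w(o))$, and $a_2=0$ elsewhere.

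In both networks the two classes have mass $1/2$.
\end{example}

The last example shows why the masses of the classes matter.

\begin{example}[Unequal masses]
Take a path of seven states, with weight $1$ at the center, a small weight $\eta$ elsewhere, and conductances $\eta/2$. Let $a_1=\eta$ at the center and $a_1=1$ elsewhere, and let $a_2=1-a_1$. Then $Q_2^*$ has one state, and $Q_1^*$ has uniform stationary measure and rates in $[1/4,1/2]$ along the path. All their constants are bounded below.

An exact partition into at most two connected classes has a class containing the center and a whole arm. Let $f$ take the values $\eta^{-1/2}/L$, $\eta^{-1/2}/\log L$ and $\eta^{-1/2}$ along that arm, going outward, and the value $1$ elsewhere. This function gives $\alpha_2^{\ex}=O((\log\log L)/L)$, and the indicator of the endpoint gives $\rho_2^{\ex}=O(1/L)$. Hence the lower bound on the masses cannot be dropped from Theorem \ref{round}.
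\end{example}

\section{Proofs}
For a network we write $w(f):=\sum_xw(x)f(x)$ and $c(A,B):=\sum_{x\in A,\,y\in B}c(x,y)$. We multiply the Dirichlet form, variance and entropy by the total weight, which does not change the three constants. Thus
\[\cE(f,\log f)=\sum_{\{x,y\}}c(x,y)\Psi(f(x),f(y)),\qquad\Psi(u,v):=(u-v)\log\frac uv\ge4(\sqrt u-\sqrt v)^2.\]
The restriction chain of a class with membership function $a$ is the network with weights $\mu:=aw$ and conductances $a(x)a(y)c(x,y)$. We use four standard facts.

\begin{itemize}
\item[(F1)] Testing an indicator gives $\lambda\le c(A,A^c)\,(1/w(A)+1/w(A^c))$. If $A$ has at most half of the weight, then $\lambda$ is at most twice the largest rate at which a state of $A$ jumps out of $A$.

\item[(F2)] (Cheeger's inequality \cite{ls}.) Let the chain be normalized. If $g\ge0$ and $c(A,A^c)\ge h\,w(A)$ for all $A\subseteq\{g>0\}$, then $\cE(g,g)\ge h^2w(g^2)/2$. If the same bound holds for all $A$ with at most half of the weight, then $\lambda\ge h^2/2$.

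\item[(F3)] The function $\varphi(t):=t\log t-t+1\ge0$ satisfies $\varphi(t)\le C(1+\log_+t)(\sqrt t-1)^2$. Moreover $\Ent_wf=\min_{b>0}w(b\,\varphi(f/b))$, with the minimum at $b=\E_\pi[f]$. Taking $f=g^2$ and $b=\E_\pi[g]^2$ for $g>0$ gives
\[\Ent_w(g^2)\le C\log(e/\pi_{\min})\Var_wg.\]

\item[(F4)] If $\E_\pi[f]=1$, then $w((\sqrt f-1)^2)\le2\Var_w\sqrt f\le\cE(f,\log f)/(2\lambda)$.
\end{itemize}

\subsection{Proof of Theorem \ref{round}}
Here $w=\pi$ and $c(x,\Omega)\le\pi(x)$, and constants may depend on $\tau$ and $p$. Note that $k\le1/p$. The proof uses only $L\ge\log(1/\pi_{\min})$, so we may assume that $L$ is large. Put
\[\beta:=L^{-1/8},\qquad K:=(2\beta)^{-\tau/4},\qquad\delta:=\frac\tau{8k}.\]
We first show that no set only $K$ times heavier than a small set can receive almost all of its jumps. We then build an exact partition whose classes keep this property.

\paragraph{Step 1: small sets spread.} We claim that
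\begin{equation}\label{spread}
c(A,B^c)\ge\frac\tau2\pi(A)\qquad\text{whenever }\pi(A)\le2\beta\text{ and }\pi(B)\le K\pi(A).
\end{equation}
Let $q:=\pi(A)>0$ and $h:=\log(1/q)$, so that $\log K\le\tau h/4$. Let $f$ equal $1/q$ on $A$, $1/(qKh)$ on $B\setminus A$, and $1$ elsewhere. These three values are in decreasing order. We have $\pi(f)\le3$ and $\pi(f\log f)\ge h$.

Since $\hat f\le\pi(f)/p$, we also have $\Ent_{\hat\pi}\hat f\le\pi(f)\log(1/p)$. So \eqref{chainrule} and \eqref{hyp} give the first inequality in
\[\tau\bigl(h-3\log(3/p)\bigr)\le\cE(f,\log f)\le\log(Kh)+1+\frac hq\,c(A,B^c).\]
The three terms on the right bound the edges from $A$ to $B\setminus A$, from $B\setminus A$ to the rest, and from $A$ to the rest. As $h$ is large, \eqref{spread} follows.

\paragraph{Step 2: an initial partition.} Define the \emph{cut} of an exact partition $(X_i)$ as $\sum_ic(X_i,X_i^c)$, and let $C_1:=3+8/\tau$. Let $m\le k+1$ be the largest integer for which there is a partition $X_1,\dots,X_m$ with all masses greater than $\beta$ and cut at most $\zeta:=C_1^m\beta^2$. The value $m=1$ qualifies.

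In fact $m\le k$. Otherwise some nonzero linear combination $g$ of the $\1_{X_i}$ has mean zero under every $\pi_j$. Expanding \eqref{hyp} at $f=1+tg$ as $t\to0$ gives $\cE(g,g)\ge\frac\tau2\pi(g^2)$. On the other hand $\cE(g,g)\le2(\zeta/\beta)\pi(g^2)$, and $\zeta/\beta\to0$ as $L\to\infty$.

Also, every $X_i$ has mass greater than $2\beta$. If not, \eqref{spread} with $A=B=X_i$ would give a cut of at least $\tau\beta/2>\zeta$.

\paragraph{Step 3: removing weak sets.} Start with $F=\varnothing$. Call a set $A\subseteq X_i\setminus F$ \emph{weak} if $0<\pi(A)\le\beta$ and there is a set $B$ with
\[\pi(B)\le\tfrac12\delta K\pi(A),\qquad c\bigl(A,X_i\setminus(F\cup B)\bigr)<\delta\pi(A).\]
As long as a weak set exists, add one to $F$. We claim that at all times
\begin{equation}\label{small}
\pi(F)\le4\zeta/\tau\le\beta.
\end{equation}

Suppose that this holds before an addition, so that $\pi(F)\le2\beta$ after it. Put
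\[F^+:=F\cup\{y:c(y,F)>2\pi(y)/K\}.\]
Then $\pi(F^+)\le(1+K/2)\pi(F)\le K\pi(F)$. Let $A\subseteq X_i$ be any of the sets added so far, with its set $B$. An edge from $A$ to the complement of $F^+$ ends outside $X_i$, or in $X_i\setminus(F\cup B)$, or in $B\setminus F^+$. Since $F$ has only grown since $A$ was found weak,
\[c\bigl(A,(F^+)^c\bigr)\le c(A,X_i^c)+\delta\pi(A)+\frac2K\pi(B)\le c(A,X_i^c)+2\delta\pi(A).\]
Summing over these disjoint sets $A$ and using \eqref{spread} yields $\frac\tau2\pi(F)\le\zeta+2\delta\pi(F)$. As $2\delta\le\tau/4$, this proves \eqref{small}. From now on $F$ denotes the final set.

\paragraph{Step 4: reassigning the removed states.} There is a function $J:F\times\Omega\to[0,\infty)$ with
\[J(x,y)\le c(x,y),\qquad J(x,\Omega)=\frac\tau2\pi(x),\qquad J(F,y)\le\frac{\pi(y)}K.\]
Indeed, by the max-flow min-cut theorem it suffices that $c(A,B^c)+\pi(B)/K\ge\frac\tau2\pi(A)$ for all $A\subseteq F$ and $B\subseteq\Omega$. This follows from \eqref{spread} if $\pi(B)\le K\pi(A)$, and is immediate otherwise.

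Start with $Y_i:=X_i\setminus F$. For $i=1,\dots,m-1$ in turn, keep adding to $Y_i$ any unassigned $x\in F$ with $J(x,Y_i)\ge J(x,\Omega)/m$, until none is left. Put the remaining states in $Y_m$. Each of these sends less than a fraction $1/m$ of its flow to each earlier set. Hence for every $i$,
\[J(x,Y_i)\ge\frac{\tau}{2m}\pi(x)\ge\delta\pi(x)\qquad\text{for all }x\in F\cap Y_i.\]

The new classes satisfy
\begin{equation}\label{inside}
c(A,Y_i\setminus B)\ge\delta\pi(A)-\frac3K\pi(B)\qquad\text{for }A\subseteq Y_i\text{ with }\pi(A)\le\beta\text{ and all }B.
\end{equation}
To see this, note that $A\setminus F$ is not weak, so it contributes at least $\delta\pi(A\setminus F)-2\pi(B)/K$. The flow $J$ shows that $A\cap F$ contributes at least $\delta\pi(A\cap F)-\pi(B)/K$.

Taking $B=A$ in \eqref{inside} gives
\begin{equation}\label{sse}
c(A,Y_i\setminus A)\ge\frac\delta2\pi(A)\qquad\text{for }A\subseteq Y_i\text{ with }\pi(A)\le\beta.
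\end{equation}
By \eqref{small}, each $Y_i$ has mass greater than $\beta$, and the cut of $(Y_i)$ is at most $\zeta+2\pi(F)\le(1+8/\tau)\zeta$. Suppose that some $Y_i$ splits into two sets of mass greater than $\beta$ with conductance at most $\beta^2$ between them. We would obtain $m+1$ sets with cut at most $C_1\zeta$, contrary to the choice of $m$. Together with \eqref{sse} and (F2), this shows that each restriction chain has
\begin{equation}\label{gap}
\lambda\ge\tfrac12\beta^4=\tfrac12L^{-1/2}.
\end{equation}

\paragraph{Step 5: the entropy inequality.} Fix $Y=Y_i$, and let all sums run over $Y$. Let $f>0$ satisfy $\pi(f)=\pi(Y)$, and let $E$ be the value of $\cE(f,\log f)$ in the restricted network. Then $f\le e^L$ and $\pi(f>t)\le1/t$.

The function $g:=(\sqrt f-\beta^{-1/2})_+$ is supported on a set of mass at most $\beta$. By \eqref{sse} and (F2),
\[\pi\bigl((f-4/\beta)_+\bigr)\le4\pi(g^2)\le C\cE(g,g)\le CE.\]
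Put $b:=\sqrt K$ and $t_0:=4b/\beta$. Apply \eqref{inside} with $A=\{f>t\}$ and $B=\{f>t/b\}$, and integrate over $t\ge t_0$:
\[\delta\,\pi\bigl((f-t_0)_+\bigr)\le\frac{3b}K\,\pi\bigl((f-4/\beta)_+\bigr)+\sum_{f(x)>bf(y)}c(x,y)f(x).\]
Each pair in the last sum has $\Psi(f(x),f(y))\ge\frac12f(x)\log b$. Since $\log b$ is of order $\log L$, we obtain $\pi((f-t_0)_+)\le CE/\log L$.

Where $f>2t_0$ we have $\varphi(f)\le2L(f-t_0)$. Elsewhere we use (F3), followed by (F4) and \eqref{gap}. The entropy of $f$ on $Y$ is therefore
\[\pi(\varphi(f))\le C(\log L)\,\pi\bigl((\sqrt f-1)^2\bigr)+2L\,\pi\bigl((f-t_0)_+\bigr)\le C\Bigl(\sqrt L\log L+\frac L{\log L}\Bigr)E,\]
which proves the theorem.\hfill\qed

\subsection{The Grid Block}
From here on constants are absolute, and $N$ and $G$ are sufficiently large.

\begin{lemma}\label{gridgood}
The grid block has $\alpha\ge1/C$.
\end{lemma}

\begin{proof}
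Every state reaches $s$ in at most two steps, along $(u,v)\to u\to s$ or $v\to o\to s$. The states routed through an edge have total weight at most twice its conductance. Hence $w((g-g(s))^2)\le4\cE(g,g)$ for all $g$, and $\lambda\ge1/4$.

Let $\E_\pi[f]=1$, and put $E:=\cE(f,\log f)$ and $H:=w((\sqrt f-1)^2)$. By (F4), $H\le2E$. Let $g:=\log_+(f/4)$. Since the total weight is at most $2$ and $w(s)=1$,
\[g(s)=0,\qquad w(e^g)\le3,\qquad w(e^g\1_{g>0})\le H.\]
Also $\varphi(f)\le C(\sqrt f-1)^2+4ge^g$, so it suffices to show that $w(ge^g)\le CE$.

For $t,t',t''\ge0$ we have
\begin{equation}\label{point}
te^t\le2e^t\bigl[(t-t')_++(t-t'')_+\bigr]+\bigl(e^{t'+t''}-1\bigr).
\end{equation}
If $t'+t''\le3t/2$, the first term suffices. Otherwise the second is at least $e^{3t/2}-e^{t/2}\ge te^t$. For each $x\ne s$, apply \eqref{point} to the values of $g$ at $x$ and at its parents $x',x''$, taking $x'=x''$ if there is only one. Then sum with weights $w(x)$.

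If $g(x)>g(x')$, then
\[e^{g(x)}(g(x)-g(x'))\le\Psi(e^{g(x)},e^{g(x')})+e^{g(x)}\le\Psi(f(x),f(x'))+e^{g(x)}.\]
So the first terms of \eqref{point} sum to at most $4E+4H$.

The second term vanishes for $x=o$ and for $x\in U$. Since $w(V)=w(o)^2$, its sum over $V$ is at most $(w(o)e^{g(o)})^2\1_{g(o)>0}\le3H$. Since $(u,v)$ has weight $w(u)w(v)$, its sum over $U\times V$ is at most
\[\sum_{u,v}w(u)e^{g(u)}\,w(v)e^{g(v)}\,\bigl(\1_{g(u)>0}+\1_{g(v)>0}\bigr)\le3H.\qedhere\]
\end{proof}

A \emph{host} of a block is a network obtained from it by adding states and extra edges and possibly increasing $w(o)$, in such a way that each non-terminal state of the block uses extra edges at total rate at most $\epsilon$. The loaded network is a host of its block. The glued network is a host of each of its two copies.

\begin{lemma}\label{gridtied}
Suppose that a fuzzy partition of a host of the grid block has at most $N/10$ classes, and that $\alpha(Q_i)\ge40(\log\ell)/\ell$ for all $i$. Then some class has $a_i(s)\ge\sqrt\epsilon$ and $a_i(o)\ge\sqrt\epsilon$.
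\end{lemma}

\begin{proof}
Put $\theta:=\sqrt\epsilon=\ell^{-2}$. Call a state $x$ \emph{ordinary} if $\pi_i(x)\le1/2$ for all $i$. At most $N/10$ states are not ordinary. By (F1) and $\lambda\ge\alpha/2$, an ordinary state of $\Lambda_i$ has total jump rate at least $1/\ell$ under $Q_i$.

A state of $U$ has total rate at most $a_i(s)+\epsilon^2+\epsilon$ under $Q_i$. So a class containing an ordinary state of $U$ has $a_i(s)\ge\theta$. Likewise, a class containing an ordinary state of $V$ has $a_i(o)\ge\theta$.

Let $Z$ be the set of ordinary states $(u,v)$ whose two parents are ordinary. Then $|Z|\ge N^2/2$. As $\epsilon<1/\ell$, a class containing a state of $Z$ contains one of its parents, and so has $a_i(s)\ge\theta$ or $a_i(o)\ge\theta$. There are at most $2/\theta$ such classes. One of them, with membership function $a$, therefore has $\sum_{z\in Z}a(z)\ge\theta N^2/4$. We show that this class is the one required.

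Suppose that $a(o)<\theta$. The case $a(s)<\theta$ is identical, with columns in place of rows. The class then contains no ordinary state of $V$. Choose $u$ so that the set $A:=Z\cap(\{u\}\times V)$ has $\sum_{z\in A}a(z)\ge\theta N/4$. Its weight in the class is $\mu(A)\ge\theta\epsilon^4/(4N)$. Define
\[f=\sq\,\text{ on }A,\qquad f(u)=\epsilon^3\sqrt N,\qquad f=1\text{ elsewhere},\]
where the value on $A$ is $\sqrt N$. Three kinds of edges contribute to the restricted value of $\cE(f,\log f)$.
\begin{itemize}
\item The edges between $A$ and $u$ contribute at most $\mu(A)\sqrt N\log\epsilon^{-3}=12\mu(A)\sqrt N\log\ell$.
\item The extra edges at $A$ contribute at most $\epsilon\ell\,\mu(A)\sqrt N$.
\item The other edges at $u$ have total conductance at most $2\epsilon^2/N$. They contribute at most $2\epsilon^5\ell/\sqrt N\le8\mu(A)\sqrt N/\ell$.
\end{itemize}
The total is at most $13\mu(A)\sqrt N\log\ell$.

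The class has weight at least $\theta\epsilon$, so the mean of $f$ on it is at most $2$. By (F3), keeping only the terms in $A$, the entropy of $f$ is at least $\mu(A)\sqrt N\,\ell/3$. Hence the class has $\alpha\le39(\log\ell)/\ell$, a contradiction.
\end{proof}

\subsection{The Tree Block}
Let $W_t:=\eta/(r_t\ell_t)$ be the weight of level $t$. The choice of parameters gives
\[\ell_t=2^{D-1-t}\log M,\qquad G+1\le R_D\le3G^3,\qquad W_t\ge\eta^2,\qquad\sum_{t<D}W_t\le\frac{2\eta G}{\log M}\le\frac\eta2.\]

\begin{lemma}\label{treegood}
The tree block has $\rho\ge1/C$.
\end{lemma}

\begin{proof}
Let $g>0$ and $E:=\cE(g,g)$. Let $X_0,\dots,X_D$ be the path from a uniformly random leaf to the root. The edges between levels $j$ and $j+1$ contribute $E_j:=(\eta/r_j)\E[(g(X_j)-g(X_{j+1}))^2]$ to $E$. For $t\le u<D$, the Cauchy--Schwarz inequality gives
\[\Delta_{t,u}:=\E\bigl[(g(X_t)-g(X_{u+1}))^2\bigr]\le\frac{R_{u+1}-R_t}\eta\sum_{j=t}^uE_j.\]
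With $d=u-t$ we have $\ell_u/\ell_t=2^{-d}$ and $(R_{u+1}-R_t)/r_t\le(d+1)(3/2)^d$. Thus
\begin{equation}\label{Sigma}
\Sigma:=\sum_{t\le u<D}W_t\ell_u\Delta_{t,u}\le\sum_{d\ge0}(d+1)^2(3/4)^d\,E\le CE.
\end{equation}

Next we claim that
\begin{equation}\label{coarse}
(\log M)\,w\bigl((g-g(s))^2\bigr)\le CE.
\end{equation}
For the tree, compare each vertex with $o$. Its contribution, including that of $o$, is at most $2\Sigma+2\epsilon(g(o)-g(s))^2\le2\Sigma+2E$. For a hub, average over the two-step paths to $s$ through the leaves of its branch. The hubs together contribute at most $2E$. This proves \eqref{coarse}.

Now apply \eqref{chainrule} to $g^2$ and the partition into $\{s\}$, $\{o\}$, the set of hubs, and the levels $t<D$. Every part has weight at least $\eta^2$, and the $M$ hubs have equal weights. By (F3) and Minkowski's inequality, both the entropy between the parts and the entropy within the hubs are at most $C$ times the left side of \eqref{coarse}.

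For level $t$, put $Y_u:=\E[g(X_t)^2\mid X_u]^{1/2}$ for $t\le u<D$. Given $X_{u+1}$, the vertex $X_u$ is uniform on at most $N_u$ points. The chain rule, (F3) and Minkowski's inequality give
\[\Ent\bigl(g(X_t)^2\bigr)=\sum_{u=t}^{D-1}\E\bigl[\Ent(Y_u^2\mid X_{u+1})\bigr]\le C\sum_{u=t}^{D-1}\ell_u\E\bigl[(Y_u-g(X_{u+1}))^2\bigr]\le C\sum_{u=t}^{D-1}\ell_u\Delta_{t,u}.\]
Multiplying by $W_t$ and summing over $t$ gives at most $C\Sigma$, and \eqref{Sigma} finishes the proof.
\end{proof}

\begin{lemma}\label{treetied}
Consider a fuzzy partition of a host of the tree block with fewer than $M$ classes. Suppose that $\min_i\rho(Q_i)\ge12/\sqrt G$, or that the partition is exact and $\min_i\rho(Q_i)\ge12/G$. Then some class has $a_i(s)\ge\sqrt\epsilon$ and $a_i(o)\ge\sqrt\epsilon$.
\end{lemma}

\begin{proof}
Write $3\sigma$ for the assumed lower bound, so that $\sigma=4/\sqrt G$ or $\sigma=4/G$. Since there are fewer classes than branches, some branch $T$ has $\pi_i(T)\le1/2$ for all $i$. Let $z$ be its hub.

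Consider a class meeting $T$, with membership function $a$. In its restriction chain, a state of $T$ leaves $T$ at rate at most $\ell_0\max\{a(s),a(o)\}+\epsilon$. By (F1) and $\lambda\ge2\rho$, we get $\max\{a(s),a(o)\}\ge\sigma/\ell_0\ge M^{-1/2}$. The class therefore has weight at least $\eta M^{-1/2}$.

Let $g\ge0$ be supported on a subset of $T$ of weight at most $\eta/N_t$, where $t<D$. This subset has probability at most $N_t^{-1/2}$ in the class, so Jensen's inequality gives $\Ent_\mu(g^2)\ge\frac12\ell_t\,\mu(g^2)$. Extra edges contribute at most $\epsilon\mu(g^2)$ to the energy of $g$. The log-Sobolev inequality of the class thus implies
\begin{equation}\label{test}
\sigma\ell_t\,\mu(g^2)\le\sum_{\text{block edges }\{x,y\}}a(x)a(y)c(x,y)(g(x)-g(y))^2.
\end{equation}
A vertex at level $t$ and its descendants have total weight at most $\eta/N_t$, and $T$ has weight at most $\eta/N_{D-1}$. We apply \eqref{test} to three functions.

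First take $g=\1_z$ and $t=D-1$. This shows that if $a(z)>0$, then the average of $a$ over the leaves of $T$ is at least $\sigma$. Hence at most $1/\sigma$ classes contain $z$. Fix one with $a(z)\ge\sigma$. It also has $a\ge\sigma$ at some leaf of $T$.

Second, let $x\in T$ be at level $t$, with parent $x'$. Take $g(x)=1$, take $g=R_j/R_t$ on the descendants of $x$ at level $j$, and take $g=0$ elsewhere. The tree edges below $x$, together with the edges from its leaves to $s$ and $z$, contribute at most
\[\frac\eta{N_t}\cdot\frac{(R_t-1)+2}{R_t^2}\le\frac\eta{N_tr_t}\cdot\frac2G.\]
Keeping only the term at $x$ in $\mu(g^2)$, we obtain
\begin{equation}\label{climb}
\sigma a(x)\le a(x)a(x')+2/G.
\end{equation}

Third, take $g(z)=1$, take $g=(R_D-R_j)/(R_D-1)$ on level $j$ of $T$, and take $g=0$ outside $T$. The tree edges contribute at most $\eta/(M(R_D-1))$, and the edges to $s$ at most $a(s)\eta/M$. With $t=D-1$ we obtain
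\begin{equation}\label{anchor}
\sigma a(z)\le a(s)+1/G.
\end{equation}

In the exact case, $\sigma=4/G$. Starting from the leaf, \eqref{climb} shows that the class contains each successive ancestor, and hence $o$. By \eqref{anchor} it contains $s$.

In the other case, $\sigma^2=16/G$. By \eqref{climb}, $a(x)\ge\sigma/2$ implies $a(x')\ge\sigma-4/(G\sigma)\ge\sigma/2$, so $a(o)\ge\sigma/2$. By \eqref{anchor}, $a(s)\ge15/G$. Both values exceed $\sqrt\epsilon$.
\end{proof}

\subsection{Proofs of Theorems \ref{mlsi} and \ref{lsi}}\label{finish}
Use the grid block for $\gamma=\alpha$ and the tree block for $\gamma=\rho$. Use the glued network for part (a) and the loaded network for part (b).

\paragraph{The given partitions.} In the glued network, each $Q_i$ has the weights of the block and at least half of its conductances. In the loaded network the same is true of $Q_1^*$, and $Q_2^*$ has one state. The lower bounds $1/C$ follow from Lemmas \ref{gridgood} and \ref{treegood}.

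\paragraph{All other partitions.} Suppose that an exact partition of the glued network satisfies the hypotheses of Lemma \ref{gridtied} or Lemma \ref{treetied}, respectively. Applying the lemma to both copies shows that the class of $o$ contains both copies of $s$. If a fuzzy partition of the loaded network satisfies the hypotheses, then some class has membership at least $\sqrt\epsilon$ at both $s$ and $o$.

In either case, one class gives weight at least $\sqrt\epsilon$ both to $s$ and to another state. The total conductance at $s$ is at most $3\epsilon$. By (F1), that class has $\gamma\le2\lambda\le12\sqrt\epsilon$, which contradicts the assumed lower bound. Therefore:
\begin{itemize}
\item for the grid block and $k\le N/10$, the glued network has $\alpha_k^{\ex}\le40(\log\ell)/\ell$, and the loaded network satisfies the same bound for $\alpha_k^{\fz}$;
\item for the tree block and $k<M$, the glued network has $\rho_k^{\ex}\le12/G$, and the loaded network has $\rho_k^{\fz}\le12/\sqrt G$.
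\end{itemize}

\paragraph{The parameters.} The grid networks have $N^2\le n\le3N^2$ and $\pi_{\min}\ge\epsilon^4/(4N^2)\ge n^{-2}$. Their total jump rates are at most $3$, so dividing the generator by $3$ proves Theorem \ref{mlsi}.

The tree networks have $N_0\le n\le8N_0$, where $\log N_0=2^{2D-1}\log2$. Thus $\log\log n$ has order $G\log G$, so $G$ has order $G_n$. Moreover $\exp(\frac12\sqrt{\log n})<M$. This proves Theorem \ref{lsi}.\hfill\qed

\paragraph{Couplings.} It remains to justify the claim at the end of the introduction. In the glued network, couple each state with its copy. In the loaded network, couple each state with $o$. Write $q:=\hat Q(1,2)=\hat Q(2,1)$. Before any rescaling, the extra edges give $\chi\ge\epsilon/(2q)$. The symmetric two-state chain has $\gamma(\hat Q)\ge q$ \cite{dsc}. So \eqref{chen} for the glued network, and \eqref{improved} with $Q_i'=Q_i^*$ for the loaded one, give $\gamma(Q)\ge\epsilon/4$. Conversely, (F1) applied to $\{s\}$ gives $\gamma(Q)\le12\epsilon$.

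\end{document}
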